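# A Dimension-Free Bound on the Number of Examples Required to Show that a Boolean Function is Not a Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *trade* for a boolean function on $\{0,1\}^n$ is a list of true vectors and an equally long list of false vectors that have exactly the same average. It is classical that a function is a boolean perceptron (a linear threshold function) if and only if it has no trade, and that the shortest trade may have to grow with $n$.

We show that the dependence on $n$ disappears once approximation is allowed. A function that differs from every perceptron on more than a fraction $\epsilon$ of its inputs has a trade of length $(1/\epsilon)^{O(\log(1/\epsilon))}$, whatever the value of $n$. This follows from a geometric fact: if a dense set of vertices of the hypercube has its average close to the center, then a subset of bounded size has its average exactly at the center. The same fact extends the robustness of the Chow parameters from perceptrons to all boolean functions. If two functions have Chow parameters within $\epsilon^{O(\log(1/\epsilon))}$, then changing one of them on a fraction $\epsilon$ of its inputs makes the parameters equal.

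**Key words.** Boolean functions, threshold functions, asummability, Chow parameters, zero-sum subsets

**AMS subject classification.** 68Q32, 06E30, 52C07, 60C05

## 1 Introduction

A *boolean perceptron* is a function on $\{0,1\}^n$ whose true vectors are the solutions of a linear inequality $\mathbf w\cdot\mathbf v\ge t$. A *trade of length* $\ell\geq 1$ for a boolean function consists of true vectors $\mathbf u_1,\dots,\mathbf u_\ell$ and false vectors $\mathbf v_1,\dots,\mathbf v_\ell$, with repetition allowed, such that
$$\mathbf u_1+\dots+\mathbf u_\ell=\mathbf v_1+\dots+\mathbf v_\ell .$$
A perceptron has no trade, since the two averages would lie on opposite sides of its hyperplane.

Goldberg [9] proved that two large sets of vertices which are separated by a hyperplane cannot have very close averages. Read backwards, this says that two large disjoint sets with very close averages are inseparable, so some list drawn from the first has *exactly* the same average as some list drawn from the second. We ask how long these lists need to be. Linear algebra gives lists of length $n^{O(n)}$ that use up to $n+2$ distinct vertices. Can the length be bounded in terms of the density of the sets alone, even though $n$ equations must hold exactly?

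It can. Put $M(\epsilon)=(1/\epsilon)^{c\log(1/\epsilon)}$ for $0<\epsilon\le 1/2$, where $c$ is a suitable absolute constant. We prove the following for every $n$.

- If a set contains a fraction $\epsilon$ of the vertices of the cube, and its average is within $1/M(\epsilon)$ of the center, then it has a subset of at most $M(\epsilon)$ vertices whose average is exactly the center (Theorem 1). Neither occurrence of $M(\epsilon)$ can be replaced by a polynomial in $1/\epsilon$ (Theorem 2).
- A boolean function with no trade of length at most $M(\epsilon)$ agrees with some perceptron on all but a fraction $\epsilon$ of its inputs (Theorem 3).
- If any two boolean functions have Chow parameters within $1/M(\epsilon)$, then their region of disagreement splits into trades of length at most $M(\epsilon)$ and a remainder of fewer than $\epsilon 2^n$ points (Theorem 4).

### 1.1 Background and Previous Results

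A function with no trade of length at most $M$ is called *$M$-asummable* in threshold logic and *$M$-trade robust* in the theory of voting. A function with no trade at all is a perceptron [7, 18]. Gvozdeva and Slinko [10] showed that it suffices to check lengths up to $(n+1)n^{n/2}$, and that lengths linear in $n$ can be needed. Kawana and Matsui [12] lowered the upper bound to the largest determinant of a 0/1 matrix of order $n+1$. See [8] for a survey.

Einy and Haimanko [5] study approximately weighted voting in games with large classes of players. We know of no earlier result showing that $M$-asummable functions approach the perceptrons, uniformly in $n$, as $M$ grows. The tester of Matulef et al. [14] detects functions that are far from all perceptrons with a number of queries independent of $n$. However, it has two-sided error, and its queries need not contain a proof that the function is not a perceptron.

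The *Chow parameters* of a function are the number and the vector sum of its true vectors. They determine a perceptron among all boolean functions [3], and they also determine some functions that are not perceptrons [19]. Goldberg [9] showed that precision $(\epsilon/n)^{O(\log(n/\epsilon)\log(1/\epsilon))}$ determines a perceptron up to error $\epsilon$. O'Donnell and Servedio [15] gave a bound independent of $n$. De, Diakonikolas, Feldman and Servedio [4] obtained $\epsilon^{O(\log^2(1/\epsilon))}$, the best published bound that we know, and showed that no polynomial bound holds. All these theorems assume that one of the two functions is a perceptron. Theorem 4 removes that assumption and needs only precision $\epsilon^{O(\log(1/\epsilon))}$.

Theorem 1 may also be compared with Maurey's sampling argument [16]. That argument approximates the average of any set of vertices by an average of $M$ of them, with error about $\sqrt{n/M}$. Exact equality requires a hypothesis such as density. For example, deleting the constant column of a normalized Hadamard matrix leaves $n+1$ vectors in $\{-1,1\}^n$ that sum to zero, while no nonempty proper subset does.

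Our proof borrows several ideas. Confining the difficulty to $O(\log(1/\epsilon))$ coordinates and then applying Cramer's rule follows the plan of Goldberg's Theorem 1. Revealing coordinates in turn and charging their biases to entropy is Marton's method [13]. Eldan, Mikulincer and Zhai [6] use related martingale embeddings to prove central limit theorems. Lemma 2 is Srinivasan's dependent rounding [17], and Lemma 3 is a simple case of the Hellinger estimates of Kabanov, Liptser and Shiryaev [11]. The new steps are the coupling in Lemma 4 and its use in Theorem 1.

### 1.2 Notation and Terminology

Let $V=\{0,1\}^n$ and $W_n=\{-1,1\}^n$. We do the geometry in $W_n$, whose center is the origin. For a nonempty set $S\subseteq W_n$, let $a(S)$ be its vector sum and $\mu(S)=a(S)/|S|$ its average. The Euclidean norm is $\|\cdot\|$, and $\mathbf x_I$ is the restriction of $\mathbf x$ to a set $I$ of coordinates. We write $u_+=\max(u,0)$, and $\log$ has base 2.

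A distribution on $W_n$ is *$K$-flat* if it gives each vertex probability at most $2^{K-n}$.

For real $u$ and $\omega\in[0,1]$, put
$$[u]_\omega=2\lfloor u/2+\omega\rfloor .$$
When $\omega$ is uniform, this rounds $u$ to a neighboring even integer without changing its mean. Note that $[-u]_{1-\omega}=-[u]_\omega$ unless $u/2+\omega$ is an integer. For vectors the operation is applied to each coordinate.

## 2 Geometric Results

The results of this section fit together as follows.

1. Lemma 1 shows that most coordinates of a random member of a dense set are hard to predict from the earlier ones.
2. Lemmas 2 and 3 are tools for rounding a vector and for hiding a small drift inside noise.
3. Lemma 4 chooses boundedly many random vertices, each with a prescribed distribution, whose sum vanishes outside a small set $J$ of coordinates.
4. Theorem 1 combines several such collections so that the coordinates in $J$ cancel too. It uses Lemma 5, a form of Cramer's rule.
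5. Theorem 2 gives the lower bounds.

**Lemma 1** *If $\mathbf x$ has a $K$-flat distribution on $W_n$, then*
$$\sum_{i=1}^n \mathbb E\big[\,\mathbb E(x_i\mid x_1,\dots,x_{i-1})^2\big]\le 2K .$$

**Proof.** The relative entropy of $\mathbf x$ with respect to the uniform distribution is at most $K\ln2$. By the chain rule, it is the sum of the expected relative entropies of the conditional distributions of the $x_i$. By Pinsker's inequality, a sign with mean $b$ has relative entropy at least $b^2/2$. $\square$

**Lemma 2** *Let $r$ be even and $\mathbf q\in[-1,1]^r$. From $\mathbf q$ and independent uniform variables $\omega,\omega'\in[0,1]$, one can generate $\mathbf y\in W_r$ such that $\mathbb E\mathbf y=\mathbf q$, $\ \sum_j y_j=\big[\sum_j q_j\big]_\omega$, and*
$$\operatorname{Var}\Big(\sum_j c_jy_j\Big)\le 2\sum_j c_j^2(1-q_j^2)\qquad\text{for all real }c_1,\dots,c_r .$$

**Proof.** Start from $\mathbf q$. While two entries lie in $(-1,1)$, add $z$ to one and $-z$ to the other. Here $z$ has mean zero, and its two values are the largest and smallest that keep both entries in $[-1,1]$. If a single entry in $(-1,1)$ remains, round it to $\pm1$ without changing its mean.

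Each entry is a martingale, so $\mathbb E\mathbf y=\mathbf q$. The product of two different entries is a supermartingale, since its expected change is $-\mathbb Ez^2$ when both move and zero otherwise. Hence different $y_j$ have non-positive covariance. Splitting $\sum c_jy_j$ according to the sign of $c_j$ gives the variance bound.

The sum $\sum y_j$ is an even integer, differs from $\sum q_j$ by less than 2, and has mean $\sum q_j$. It therefore has the distribution of $[\sum q_j]_\omega$. Use $\omega$ to generate the sum, and $\omega'$ to generate $\mathbf y$ given the sum. $\square$

For $\rho>0$, let $\psi(u)=\rho^{-1/2}\cos(\pi u/(2\rho))$ on $[-\rho,\rho]$, and $\psi(u)=0$ elsewhere. *Noise of width $\rho$* means a vector of independent entries, each with density $\psi^2$. Such noise is symmetric about the origin.

**Lemma 3** *Let $\boldsymbol\xi$ be noise of width $\rho$, and let $Y$ be independent of $\boldsymbol\xi$. Let $\mathbf v$ be a random vector such that each $v_i$ is a function of $Y,\xi_1,\dots,\xi_{i-1}$. For $0<\eta\le1/2$, the total variation distance between $(Y,\boldsymbol\xi+\mathbf v)$ and $(Y,\boldsymbol\xi)$ is at most*
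$$2\eta+\Pr(\|\mathbf v\|>\eta\rho).$$

**Proof.** Replace $v_i$ by zero from the first index at which $v_1^2+\dots+v_i^2>\eta^2\rho^2$. This preserves the hypothesis and changes $\mathbf v$ only when $\|\mathbf v\|>\eta\rho$. So assume $\|\mathbf v\|\le\eta\rho$ always, and fix $Y$. (Take $v_i=0$ if an earlier $\xi_l$ lies outside $[-\rho,\rho]$.)

The map $\boldsymbol\xi\mapsto\mathbf u=\boldsymbol\xi+\mathbf v$ can be inverted one coordinate at a time. Thus $v_i$ is a function of $u_1,\dots,u_{i-1}$, and $\mathbf u$ has density $\prod_i\psi(u_i-v_i)^2$. Put $\kappa=\frac12\int(\psi')^2=\pi^2/(8\rho^2)$. For real $v$,
$$\int\psi(u-v)\psi(u)\,du=1-\tfrac12\int\big(\psi(u-v)-\psi(u)\big)^2du\ \ge\ 1-\kappa v^2 .$$

We claim that if $\|\mathbf v\|^2\le B\le1/\kappa$ always, then
$$A=\int\prod_i\psi(u_i-v_i)\psi(u_i)\,d\mathbf u\ \ge\ 1-\kappa B .$$
Use induction on the dimension. The entry $v_1$ is constant, and for each $u_1$ the integral over the other coordinates is at least $1-\kappa(B-v_1^2)$. Hence $A\ge(1-\kappa v_1^2)(1-\kappa(B-v_1^2))\ge1-\kappa B$.

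By Cauchy–Schwarz, the total variation distance is at most $\sqrt{1-A^2}\le\sqrt{2\kappa B}$. With $B=\eta^2\rho^2$ this is $\pi\eta/2\le2\eta$. $\square$

Now let $S\subseteq W_n$ have $|S|\ge2^{n-k}$, where $k$ is an integer and $n\ge50k$. Let $\nu_0$ be the uniform distribution on $S$, which is $k$-flat. Let $J$ consist of the first $50k$ coordinates, together with all $i$ such that
$$\mathbb E_{\nu_0}\big[\,\mathbb E(x_i\mid x_1,\dots,x_{i-1})^2\big]>1/2 .$$
By Lemma 1, $|J|\le54k$. Let $I$ be the set of remaining coordinates, and put $m=2^{24k}$.

**Lemma 4** *The following holds whenever $k$ exceeds an absolute constant. Let $K$ be an integer with $k\le K\le k^3$ and $n\ge K+49k$. Let $\nu_1$ be a $K$-flat distribution on $W_n$, and suppose that*
$$\|\mathbb E_{\nu_0}\mathbf x_I\|\le1/m,\qquad\|\mathbb E_{\nu_1}\mathbf x_I\|\le1/m .$$
*Then there are $20m$ jointly distributed random vertices, $2m$ with distribution $\nu_0$ and $18m$ with distribution $\nu_1$, such that with probability at least $1/2$ they are distinct and their sum is zero on $I$.*

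**Proof.** We construct a random matrix with $10m$ rows whose column sums on $I$ have a nearly symmetric joint distribution. Two copies can then be coupled so that their sums cancel. To obtain the symmetry, we feed common noise into the rows. Their response to it is nearly linear, and the noise is wide enough to hide the nonlinear part.

Put
$$\tau=2^{-6k},\qquad\rho=\tau m,\qquad\text{so that}\qquad m=\tau^{-4}=\tau^2\rho^2 .$$

The matrix has $m$ *active* rows, which will have distribution $\nu_0$, and $9m$ *passive* rows, which will have distribution $\nu_1$. The *tag* of a row is its first $50k$ entries if it is active, and its first $K+49k$ entries if it is passive.

For either type of row, let $b_i(\mathbf x)$ be the conditional mean of $x_i$ given the tag and $x_1,\dots,x_{i-1}$, under the distribution for that type. Put $s_i=1-b_i^2$. Inside the tag, $b_i=x_i$ and $s_i=0$. For row $\mathbf x_j$, write $b_{ji}=b_i(\mathbf x_j)$ and $s_{ji}=s_i(\mathbf x_j)$. Write $\langle\phi\rangle$ for the average of a function $\phi$ over the active rows. Lemma 1 and the definition of $I$ give
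$$\begin{aligned}
\text{active rows:}\quad&\sum_{i\in I}\mathbb Eb_i^2\le2k,\qquad \mathbb Es_i\ge\tfrac12\ \text{ for } i\in I;\\
\text{passive rows:}\quad&\sum_{i\in I}\mathbb Eb_i^2\le3K+49k .
\end{aligned}\tag{1}$$

The matrix is generated as in Figure 1.

> 1. Draw the $10m$ tags independently, each from the appropriate marginal of $\nu_0$ or $\nu_1$.
> 2. For $i=1,\dots,n$:
>
>    (a) Set $q_{ji}=b_{ji}$ for every row $j$.
>
>    (b) If $i\in I$, draw a fresh noise entry $\xi_i$ of width $\rho$, and let $d_i=\max(\langle s_i\rangle,1/4)$. For every active row $j$, add $\xi_i s_{ji}/(md_i)$ to $q_{ji}$.
>
>    (c) Fill column $i$ by applying Lemma 2 to $(q_{ji})_j$, with fresh variables $\omega_i,\omega_i'$.

*Figure 1: Rule for generating the rows*

**Step 1: each row has the required distribution.** We have $|\xi_i|/(md_i)\le4\tau\le1/2$, and $|b|+(1-b^2)/2\le1$ for $|b|\le1$. So $q_{ji}\in[-1,1]$. Entries inside tags are preserved, since $q_{ji}=\pm1$ there.

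Call everything drawn before round $i$ the *past* of that round. Given the past, $x_{ji}$ has mean $b_{ji}$, because $\xi_i$ has mean zero. This mean depends only on the known part of row $j$. By induction on $i$, each row has exactly its intended distribution.

**Step 2: averages over rows are concentrated.** Fix a type of row and a real function $\phi$ of such a row. Reveal the tag, and then the other entries in order. Since each entry takes two values, the martingale of conditional expectations gives
$$\phi-\mathbb E\phi=\phi_0+\sum_l c_l\cdot(x_l-b_l),\qquad
\operatorname{Var}\phi=\mathbb E\phi_0^2+\sum_l\mathbb E[c_l^2s_l].\tag{2}$$
Here $\phi_0$ is a mean-zero function of the tag, and $c_l$ is a function of the tag and $x_1,\dots,x_{l-1}$. We take $c_l=0$ wherever $s_l=0$.

Sum (2) over the rows of this type, writing $x_{jl}-b_{jl}=(x_{jl}-q_{jl})+(q_{jl}-b_{jl})$. We obtain
$$\sum_j\big(\phi(\mathbf x_j)-\mathbb E\phi\big)=Z+\sum_{l\in I}\Gamma_l\xi_l,\tag{3}$$
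where
$$Z=\sum_j\phi_0(\mathbf x_j)+\sum_l\sum_jc_l(\mathbf x_j)(x_{jl}-q_{jl}).$$
The coefficient $\Gamma_l$ is $\langle c_ls_l\rangle/d_l$ for active rows, and zero for passive rows.

Given the past of round $l$, the term $\Gamma_l\xi_l$ has mean zero. Given the past and $\xi_l$, the $l$-th term of $Z$ has mean zero. So these terms and $\sum_j\phi_0(\mathbf x_j)$ are mutually orthogonal. The tags are independent, and the mean of $1-q_{jl}^2$ given the past is at most $s_{jl}$. Therefore Lemma 2 and (2) yield
$$\mathbb EZ^2\le\begin{cases}2m\operatorname{Var}\phi&\text{for active rows,}\\18m\operatorname{Var}\phi&\text{for passive rows.}\end{cases}\tag{4}$$

For active rows, Cauchy–Schwarz gives $\Gamma_l^2\le\langle c_l^2s_l\rangle\langle s_l\rangle/d_l^2\le4\langle c_l^2s_l\rangle$. Hence $\sum_l\mathbb E\Gamma_l^2\le4\operatorname{Var}\phi$, and for every function $\phi$ of an active row,
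$$\operatorname{Var}\langle\phi\rangle\le\frac{2m+4\rho^2}{m^2}\operatorname{Var}\phi\le5\tau^2\operatorname{Var}\phi.\tag{5}$$

Let $\mathcal G$ be the event that $\langle s_i\rangle\ge1/4$ for all $i\in I$. Since $\operatorname{Var}s_i\le\mathbb Eb_i^4\le\mathbb Eb_i^2$, Chebyshev's inequality with (1) and (5) gives
$$\Pr(\text{not }\mathcal G)\le80\tau^2\sum_{i\in I}\mathbb Eb_i^2\le160k\tau^2.\tag{6}$$

**Step 3: the response to the noise is nearly linear.** Continue with a function $\phi$ of an active row. For $l\in I$, define the constant $\gamma_l=\mathbb E[c_ls_l]/\mathbb Es_l$. By Cauchy–Schwarz and (1),
$$\gamma_l^2\le2\,\mathbb E[c_l^2s_l],\qquad\text{so}\qquad\sum_{l\in I}\gamma_l^2\le2\operatorname{Var}\phi.\tag{7}$$
We have
$$\Gamma_l-\gamma_l=\frac{\big(\langle c_ls_l\rangle-\mathbb E[c_ls_l]\big)+\gamma_l(\mathbb Es_l-d_l)}{d_l},$$
where $d_l\ge1/4$ and $|\mathbb Es_l-d_l|\le|\mathbb Es_l-\langle s_l\rangle|$. Apply (5) to the functions $c_ls_l$ and $s_l$, whose variances are at most $\mathbb E[c_l^2s_l]$ and $1/4$. This gives
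$$\mathbb E(\Gamma_l-\gamma_l)^2\le32\cdot5\tau^2\Big(\mathbb E[c_l^2s_l]+\tfrac14\gamma_l^2\Big)\le240\tau^2\,\mathbb E[c_l^2s_l].$$
The orthogonality in Step 2 also holds with $\Gamma_l-\gamma_l$ in place of $\Gamma_l$. Using (3), (4) and $\tau^2\rho^2=m$, we conclude that
$$\mathbb E\Big(m\big(\langle\phi\rangle-\mathbb E\phi\big)-\sum_{l\in I}\gamma_l\xi_l\Big)^2\le242\,m\operatorname{Var}\phi.\tag{8}$$

For $i\in I$, take $\phi=b_i$ and call the resulting constants $C_{il}$. Since $b_i$ depends only on entries before $i$, the matrix $C=(C_{il})_{i,l\in I}$ is strictly lower triangular. It is not random, and (1) and (7) give $\sum_{i,l}C_{il}^2\le4k$.

For $i\in I$, let $\Delta_i=\sum_jb_{ji}$, summed over all $10m$ rows. Define $\mathbf e$ by
$$\boldsymbol\Delta=C\boldsymbol\xi+\mathbf e .$$
Then $e_i$ is determined by the past of round $i$. The vector $\mathbf e$ is a sum of three parts: the mean $\mathbb E\boldsymbol\Delta$, which has norm at most 10 by hypothesis; the active error bounded in (8); and the passive fluctuation bounded in (4). By (1),
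$$\mathbb E\|\mathbf e\|^2\le3\big(100+484mk+18m(3K+49k)\big)=O(mk^3).\tag{9}$$

**Step 4: the column sums are nearly symmetric.** Let $\mathbf v=(\mathrm{Id}+C)^{-1}\mathbf e$, that is,
$$v_i=e_i-\sum_{l<i}C_{il}v_l .$$
Then $v_i$ is also determined by the past of round $i$. Writing $C_i$ for row $i$ of $C$, Cauchy–Schwarz gives
$$\sum_{l\le i}v_l^2\le\big(1+2\|C_i\|^2\big)\sum_{l<i}v_l^2+2e_i^2 .$$
Iterating, $\|\mathbf v\|^2\le2\exp(8k)\|\mathbf e\|^2$. Since $m/\rho^2=2^{-12k}$ and $\exp(8)<2^{12}$, (9) gives
$$\mathbb E\|\mathbf v\|^2/\rho^2=O\big(k^3\exp(8k)\,2^{-12k}\big),\tag{10}$$
which tends to zero as $k$ grows, uniformly in $n$.

Let $\mathbf T$ be the vector of column sums on $I$. On $\mathcal G$ we have $\sum_jq_{ji}=\Delta_i+\xi_i$ for every $i\in I$, and hence
$$\mathbf T=[\boldsymbol\Delta+\boldsymbol\xi]_{\boldsymbol\omega}=\big[(\mathrm{Id}+C)(\boldsymbol\xi+\mathbf v)\big]_{\boldsymbol\omega}.$$
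Compare this with
$$\mathbf T^*=\big[(\mathrm{Id}+C)\boldsymbol\xi\big]_{\boldsymbol\omega}.$$
The vector $\mathbf T^*$ is independent of the list $P$ of tags. It has the same distribution as $-\mathbf T^*$, as we see by replacing $(\boldsymbol\xi,\boldsymbol\omega)$ with $(-\boldsymbol\xi,\mathbf 1-\boldsymbol\omega)$.

Apply Lemma 3 with $\eta=1/100$, letting $Y$ consist of $P$ and all the $\omega_i,\omega_i'$. By (6), (10) and Markov's inequality, for large $k$ the total variation distance between $(P,\mathbf T)$ and $(P,\mathbf T^*)$ is at most $1/10$.

**Step 5: two copies cancel.** Draw $\mathbf T^*$ and two lists of tags $P,P'$, all independently. The pairs $(P,\mathbf T^*)$ and $(P',-\mathbf T^*)$ have the same distribution. By Step 4, we can couple to each pair a matrix distributed as in Figure 1, whose tags and column sums on $I$ equal that pair with probability at least $9/10$. When both couplings succeed, the $20m$ rows sum to zero on $I$.

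By flatness, a tag of either type takes any given value with probability at most $2^{-49k}$. So two independent tags agree on their common positions with probability at most $2^{-49k}$. There are fewer than $200m^2$ pairs of tags in $P$ and $P'$ together, so some pair agrees with probability at most $200\cdot2^{-k}$. The total probability of failure is at most $1/5+200\cdot2^{-k}\le1/2$. $\square$

**Lemma 5** *Let $R\subseteq\mathbb Z^h$ consist of vectors whose entries have absolute value at most $B$, where $B\geq 1$. Let $N\ge((h+1)B)^{h+1}$. Then one of the following holds.*

1. *Some nonempty list of at most $N$ members of $R$, with repetition allowed, sums to zero.*
2. *Some $\boldsymbol\lambda\in\mathbb R^h$ with $\|\boldsymbol\lambda\|\le N$ satisfies $\boldsymbol\lambda\cdot\mathbf r\ge1$ for all $\mathbf r\in R$.*

**Proof.** Suppose the origin is in the convex hull of $R$. Take a basic non-negative solution of $\sum y_{\mathbf r}\mathbf r=0$, $\sum y_{\mathbf r}=1$. By Cramer's rule its entries have a common denominator at most $(h+1)!\,B^{h+1}\le N$. Clearing the denominator gives the first alternative.

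Otherwise the system $\boldsymbol\lambda\cdot\mathbf r\ge1$ $(\mathbf r\in R)$ is feasible. By Cramer's rule it has a solution whose entries have absolute value at most $h!\,B^h$, which gives the second alternative. If $R$ is empty, take $\boldsymbol\lambda=0$. $\square$

**Theorem 1** *There is an absolute constant $c_0$ such that the following holds for all positive integers $n$ and $k$. If $S\subseteq W_n$ satisfies*
$$|S|\ge2^{n-k}\qquad\text{and}\qquad\|\mu(S)\|\le2^{-c_0k^2},$$
*then $S$ has a nonempty subset of at most $2^{c_0k^2}$ elements whose sum is zero.*

**Proof.** By enlarging $c_0$, we may assume that $k$ exceeds any given absolute constant. Put $N=2^{1400k^2}$. We assume $\|\mu(S)\|\le N^{-14}$ and find a zero-sum subset of size at most $N^{13}$.

If $|S|\le N^{13}$, then $a(S)$ is an integer vector of norm less than 1, so $S$ itself will do. Assume therefore that $|S|>N^{13}$, which implies $n>13\log N$. Define $\nu_0,J,I$ and $m$ as before Lemma 4.

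A *block* is a set of $20m$ members of $S$ whose sum is zero on $I$. Its *residue* is the restriction of its sum to $J$. For large $k$, the number of possible residues is at most $(40m+1)^{54k}\le N$, and $N$ satisfies the hypothesis of Lemma 5 with $h=|J|$ and $B=20m$.

Call a residue $\mathbf r$ *abundant* if every set of at most $N^2$ vertices is disjoint from some block with residue $\mathbf r$. Apply Lemma 5 to the set $R$ of abundant residues.

**Case 1.** Some nonempty list of at most $N$ abundant residues sums to zero. Since $20mN\le N^2$, we can choose pairwise disjoint blocks with these residues, one after another. Their union is the required subset.

**Case 2.** Some $\boldsymbol\lambda$, supported on $J$ and of norm at most $N$, has $\boldsymbol\lambda\cdot\mathbf r\ge1$ for every abundant $\mathbf r$. We derive a contradiction.

For each residue that is not abundant, choose at most $N^2$ vertices that meet every block with that residue. Let $X$ be the union of these sets. Then $|X|\le N^3$, and
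$$\boldsymbol\lambda\cdot a(S')\ge1\quad\text{for every block }S'\text{ disjoint from }X.\tag{11}$$

We next choose the distribution $\nu_1$. Until Lemma 4 is applied, $\mathbb E$ and $\Pr$ refer to $\nu_0$. Consider the bilinear expression
$$\mathbb E\big[g(\mathbf x)\,(\boldsymbol\lambda+\boldsymbol\theta)\cdot\mathbf x\big].$$
It is minimized over functions $g:S\to[0,N^8]$ with $\mathbb Eg=1$, and maximized over vectors $\boldsymbol\theta$ supported on $I$ with $\|\boldsymbol\theta\|\le N^2$. Both sets are compact and convex, so there is a saddle point $(g,\boldsymbol\theta)$. Put $\nu_1=g\nu_0$ and $L(\mathbf x)=(\boldsymbol\lambda+\boldsymbol\theta)\cdot\mathbf x$. Since $\|\boldsymbol\lambda+\boldsymbol\theta\|\le2N^2$ and $\nu_0$ is $k$-flat,
$$|\mathbb EL|\le2N^{-12},\qquad\mathbb EL^2\le2^k\cdot4N^4\le N^6.\tag{12}$$

The vector $\boldsymbol\theta$ is a maximizer, and $g$ does at least as well as the constant function 1. Hence
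$$\mathbb E_{\nu_1}[\boldsymbol\lambda\cdot\mathbf x]+N^2\|\mathbb E_{\nu_1}\mathbf x_I\|=\mathbb E[gL]\le\mathbb EL\le1 .$$
As $|\boldsymbol\lambda\cdot\mathbf x|\le N\sqrt{54k}$, it follows that $\|\mathbb E_{\nu_1}\mathbf x_I\|\le1/m$. Also $\nu_1$ is $K$-flat for $K=k+8\log N$, and for large $k$ we have $K\le k^3$ and $n\ge K+49k$. So the hypotheses of Lemma 4 hold.

Let $t$ be the largest value of $L$ on the support of $\nu_1$. Every $\mathbf x\in S$ with $L(\mathbf x)<t$ has $g(\mathbf x)=N^8$, since otherwise moving weight to $\mathbf x$ would decrease $\mathbb E[gL]$. Thus $\Pr(L<t)\le N^{-8}$. By (12) and Cauchy–Schwarz,
$$0\le\mathbb E(L-t)_+=\mathbb EL-\mathbb E[L\,\mathbf 1_{L<t}]-t\Pr(L\ge t)\le\frac2N-t\Pr(L\ge t).$$
If $t\le0$, the right side is at most $2/N-t$. If $t>0$, it is at most $2/N$, and its non-negativity forces $t\le4/N$. In both cases,
$$\mathbb E(L-t)_+\le\frac6N-t.\tag{13}$$

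Now take the $20m$ random vertices $\mathbf x_j$ of Lemma 4. Those with distribution $\nu_1$ always satisfy $L\le t$. Apply (13) and Markov's inequality to the sum of $(L-t)_+$ over the other $2m$. With probability at least $9/10$,
$$\sum_jL(\mathbf x_j)\le20mt+10\cdot2m\Big(\frac6N-t\Big)=\frac{120m}N<1.\tag{14}$$
The probability that some $\mathbf x_j$ lies in $X$ is at most $20mN^8|X|/|S|\le1/N$. The vertices form a block with probability at least $1/2$.

So some block $S'$ avoids $X$ and satisfies (14). Its sum is zero on $I$, so the left side of (14) equals $\boldsymbol\lambda\cdot a(S')$. This contradicts (11). $\square$

For the lower bounds we use a theorem of Alon and Vu [1]: there are invertible $d\times d$ matrices with entries $\pm1$ whose inverse has an entry of absolute value $\beta_d\ge d^{(1/2-o(1))d}$.

**Theorem 2** *For every large $k$ there are sets $S_1$ and $S_2$, each containing at least a fraction $2^{-k}$ of the vertices of some cube $W_n$, with the following properties.*

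1. *$\|\mu(S_1)\|\le k^{-(1/2-o(1))k}$, but $S_1$ has no nonempty zero-sum subset.*
2. *$\mu(S_2)=0$, but every nonempty zero-sum subset of $S_2$ has at least $k^{(1/2-o(1))k}$ elements.*

**Proof.** Let $d=k-1$. Given distinct $\mathbf u_i\in W_d$ and non-negative integers $z_i$, not all zero, choose $p$ with $2^{p-1}<2\max z_i\le2^p$. Choose sets $Y_i\subseteq W_p$ with $Y_i=-Y_i$ and $|Y_i|=2z_i$. The set $\bigcup_i\{\mathbf u_i\}\times Y_i$ has density at least $2^{-k}$ in $W_{d+p}$, and its average is $(\sum z_i\mathbf u_i/\sum z_i,\ \mathbf 0)$.

Let $\mathbf u_1,\dots,\mathbf u_d$ be the columns of the Alon–Vu matrix. Some standard basis vector $\mathbf f$ is a rational combination of them in which one coefficient has absolute value $\beta_d$. Negate columns so that all coefficients are non-negative, and take the $z_i$ proportional to them. The resulting set $S_1$ has $\|\mu(S_1)\|\le1/\beta_d$. It has no nonempty zero-sum subset, because the $\mathbf u_i$ are independent.

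Next, $2\mathbf f$ is a difference of two members of $W_d$. One of them, say $\mathbf u_0$, has a coefficient of absolute value at least $\beta_d$ in the basis $\mathbf u_1,\dots,\mathbf u_d$. In particular $\mathbf u_0\ne\pm\mathbf u_i$ for $i\ge1$. The linear relation among $\mathbf u_0,\dots,\mathbf u_d$ is unique up to scaling. Write it with coprime integers $z_i$, negating vectors so that all $z_i\ge0$. Then $\max z_i\ge\beta_d$. The resulting set $S_2$ has average zero. Any nonempty zero-sum subset of it gives a positive integer multiple of this relation, so it has at least $\beta_d$ elements. $\square$

## 3 Consequences for Perceptrons and for Learning

Fix $c=16c_0+1$ in the definition of $M(\epsilon)$. For $0<\epsilon\le1/2$ and $k=\lceil\log(4/\epsilon)\rceil$, we have $k\le4\log(1/\epsilon)$, and so
$$M(\epsilon)\ge2^{c_0k^2}/\epsilon.\tag{15}$$
We use this value of $k$ throughout the section.

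For $F:V\to\{0,1\}$ and $\mathbf v\in V$, define
$$\sigma_F(\mathbf v)=(2F(\mathbf v)-1)\,(1,\,2v_1-1,\dots,2v_n-1)\in W_{n+1},\qquad\chi(F)=2^{-n}\sum_{\mathbf v\in V}\sigma_F(\mathbf v).$$
The vector $\chi(F)$ lists the Chow parameters in the normalization of [4]. The map $\sigma_F$ is injective, and a nonempty list of inputs is a trade for $F$ exactly when its image under $\sigma_F$ sums to zero.

Call a trade *simple* if it repeats no input. Reversing the values of $F$ on a simple trade leaves $\chi(F)$ unchanged. The *distance* between two functions is the fraction of inputs on which they differ.

**Theorem 3** *If a boolean function $F$ has no trade of length at most $M(\epsilon)$, then $F$ is within distance $\epsilon$ of a boolean perceptron.*

**Proof.** Suppose $F$ has distance greater than $\epsilon$ from every perceptron. Adding irrelevant variables preserves this, since restrictions of perceptrons are perceptrons. A trade for the padded function projects to a trade of the same length for $F$. So we may assume that $n$ is as large as we wish.

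Maximize $\sum_{\mathbf v}g(\mathbf v)$ over $g:V\to[0,1]$, subject to $\sum_{\mathbf v}g(\mathbf v)\sigma_F(\mathbf v)=0$. By linear programming duality, the maximum equals
$$\min_{\mathbf w\in\mathbb R^{n+1}}\ \sum_{\mathbf v\in V}\big(1-\mathbf w\cdot\sigma_F(\mathbf v)\big)_+ .$$
Each input at which $F$ differs from the perceptron $\mathbf w\cdot(1,2\mathbf v-\mathbf 1)\ge0$ contributes at least 1. So the maximum exceeds $\epsilon2^n$.

Take a basic optimal solution $g$. At most $n+1$ of its values lie strictly between 0 and 1. Hence $S=\{\sigma_F(\mathbf v):g(\mathbf v)=1\}$ satisfies
$$|S|\ge\epsilon2^n-(n+1),\qquad\|a(S)\|\le(n+1)^{3/2}.$$
For large $n$, this gives $|S|\ge2^{n+1-k}$ and $\|\mu(S)\|\le2^{-c_0k^2}$. By Theorem 1 and (15), there is a trade of length at most $M(\epsilon)$. $\square$

**Theorem 4** *Let $F$ and $G$ be any boolean functions with $\|\chi(F)-\chi(G)\|\le1/M(\epsilon)$. Then the set of inputs on which they differ can be partitioned into simple trades for $F$, each of length at most $M(\epsilon)$, and a remainder of fewer than $\epsilon2^n$ inputs. In particular:*

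1. *$G$ is within distance $\epsilon$ of a boolean function whose Chow parameters are exactly those of $F$.*
2. *If $F$ has no simple trade of length at most $M(\epsilon)$, then $G$ is within distance $\epsilon$ of $F$.*

**Proof.** The sum of $\sigma_F$ over the region of disagreement is $2^{n-1}(\chi(F)-\chi(G))$. Remove from that region a maximal disjoint family of simple trades of length at most $M(\epsilon)$. The remainder $D$ has the same sum.

Suppose $|D|\ge\epsilon2^n$. Then $S=\sigma_F(D)$ has at least $2^{n+1-k}$ elements, and by (15),
$$\|\mu(S)\|\le\frac1{2\epsilon M(\epsilon)}\le2^{-c_0k^2}.$$
Theorem 1 gives a further simple trade of length at most $M(\epsilon)$ inside $D$, contradicting maximality.

For the first consequence, reverse $F$ on all the trades that were removed. For the second, note that none were removed. $\square$

The second consequence covers perceptrons, all functions that are determined by their Chow parameters, and all $M(\epsilon)$-asummable functions.

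We finish with learning under a restricted focus of attention [2]. In the 1-RFA setting, the learner names a coordinate $i$ and receives $(v_i,F(\mathbf v))$ for a fresh uniform $\mathbf v\in V$. Two targets produce identically distributed observations exactly when their Chow parameters are equal. So no amount of data can do more than identify the set of functions that share the target's parameters. The next theorem shows that a moderate amount of data suffices to get close to that set, for every target.

**Theorem 5** *Let $F$ be any boolean function. From*
$$n^2\log(2n/\delta)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$$
*1-RFA observations, a computationally unbounded learner can find, with probability at least $1-\delta$, a function within distance $\epsilon$ of some $F'$ with $\chi(F')=\chi(F)$. If $F$ has no simple trade of length at most $M(\epsilon)$, we may take $F'=F$.*

**Proof.** Each coordinate of $\chi(F)$ is the mean of a $\pm1$ variable that can be computed from one observation. By Hoeffding's inequality, $O(nM(\epsilon)^2\log(2n/\delta))$ observations estimate it to within $1/(2M(\epsilon)\sqrt{n+1})$, except with probability $\delta/(n+1)$. So with probability at least $1-\delta$, the estimated vector $\hat\chi$ is within $1/(2M(\epsilon))$ of $\chi(F)$.

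Output a boolean function $G$ that minimizes $\|\chi(G)-\hat\chi\|$. Since $F$ is a candidate, $\|\chi(G)-\chi(F)\|\le1/M(\epsilon)$. Now apply Theorem 4. $\square$

### 3.1 Conclusions and Open Problems

For dense sets of vertices, approximate equality of averages forces exact equality on subsets whose size does not depend on the dimension. We have not determined the best bound. At density $2^{-k}$ it lies between $2^{\Omega(k\log k)}$ and $2^{O(k^2)}$. The loss occurs in Lemma 5, which is applied to residues with $O(k)$ coordinates, each of size $2^{O(k)}$.

Theorem 3 shows that a function far from every perceptron has a certificate of bounded size, but the proof uses the whole function to find it. It would be interesting to know whether a bounded number of queries can find such a certificate. That would give a tester for perceptrons with one-sided error.
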